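# Triple Changes without Equal Drifts: Identification and Root-$n$ Estimation from Non-commuting Shocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The triple difference estimator tolerates state-time shocks, group-time shocks and state-group differences in composition. Its non-linear counterpart, the triple changes estimator, needs an equal-drift assumption that can fail when the two groups are measured on different scales. We drop this assumption and let all three nuisances be unknown increasing maps of a bounded interval, applied in a fixed order. With two states and two periods, the ineligible group then reveals at most the sign of the bias of changes-in-changes. Larger designs reveal much more. For an open and dense set of smooth positive densities, the counterfactual distribution is point identified if and only if the treated state and the treated period are each connected to two independent cycles of untreated cells. Three control states, or three pre-treatment periods, suffice. For connected designs, we construct an asymptotically normal root-$n$ estimator under smoothness and an expansion condition, which is generic when there are two such cycles. Under a quantitative form of these conditions, the average effect is estimable with mean squared error $O(1/n)$ uniformly as the state shocks, including the treated state's, shrink to zero.

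## 1 Introduction

Many policies are adopted by some states only, and apply there to an eligible group only. The triple difference estimator (Gruber, 1994; Olden and Møen, 2022) uses both kinds of untreated units. It is valid when the untreated outcome $Y^0$ in state $s$, group $d$ and period $t$ satisfies
$$\mathbb E[Y^0\mid s,d,t]=\alpha_{dt}+\beta_{st}+\gamma_{sd}.\tag{1}$$
Its appeal is that all three interactions are unrestricted. Its weakness is that (1) concerns means on one chosen scale.

In two-way designs, the changes-in-changes (CiC) model of Athey and Imbens (2006) removes this weakness by replacing additive effects with increasing maps. Akbari and Kiyavash (2024) carry the idea over to three-way designs. Let $T_{s,d}$ be the increasing map that transports the law of $Y^0$ from period $t_0$ to period $t_1$ in state $s$ and group $d$. Their triple changes estimator assumes that
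$$T_{s,1}\circ T_{s,0}^{-1}\ \text{ is the same in every state.}\tag{2}$$
This assumption survives a common rescaling of all outcomes. It generally does not survive a rescaling of one group, which conjugates $T_{s,1}$ and leaves $T_{s,0}$ alone. It therefore ties together the scales of two groups that may have little in common.

We study the direct non-linear version of (1),
$$Y^0=a_{dt}\big(b_{st}(U)\big),\qquad\text{where the law of }U\text{ depends only on }(s,d).\tag{3}$$
With two periods, (3) gives $T_{s,1}=\phi_{t_1}\circ T_{s,0}\circ\phi_{t_0}^{-1}$ for two unknown increasing maps. Assumption (2) corresponds to $\phi_{t_0}=\mathrm{Id}$. The analogous normalization is harmless in (1), because additive effects commute. In (3) it is a substantive restriction.

The failure of shocks to commute can also make the normalization unnecessary. Suppose, on the real line, that the ineligible trends of three control states are $y$, $y+1$ and $2y$. The data determine $\phi_{t_0}$ and $\phi_{t_1}$ up to an increasing map $z$ that commutes with $y+1$ and with $2y$. Either requirement alone leaves infinitely many degrees of freedom. Together they force $z$ to fix $0$, then every dyadic rational, and hence every point. We show that this phenomenon is typical, and that it is stable enough for estimation at the parametric rate.

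Recent work on triple differences treats covariates and staggered adoption for mean outcomes on a given scale (Akbari et al., 2025; Hsieh, 2026). Sofer et al. (2016) allow a control outcome with its own scale in a two-way comparison. We know of no earlier point identification result for (3).

Several of our tools have precedents. D'Haultfœuille and Février (2015), Torgovitsky (2015) and Ishihara (2020) propagate identification along orbits of quantile-quantile maps. Braun et al. (2026) describe sets of counterfactual maps through symmetry groups. Our dynamical lemmas are elementary forms of known ideas: the rigidity of commuting maps and of non-commuting germs (Kopell, 1970; Nakai, 1994), crossed elements and their absence near a $C^1$ fixed point (Ghys et al., 1988; Bonatti and Farinelli, 2015), and stability through expansion (Sullivan, 1985).

Our contributions, all for scalar outcomes on a bounded interval, are the following.

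- We derive the sharp identified set of (3) for every pattern of treatment timing.
- For generic smooth distributions, we determine exactly which designs identify the counterfactual distribution. For real-analytic distributions, any failure of the control shocks to commute suffices in a connected design.
- For connected designs, under smoothness and expansion conditions, we prove a finite-sample $O(1/n)$ risk bound for the average effect that does not deteriorate as the state shocks vanish.
- For each fixed model satisfying these conditions, we give an estimator of the counterfactual quantile function with a Gaussian limit and a valid bootstrap.

Section 1.1 sets up the model, Section 2 treats identification, and Section 3 treats inference. All proofs are in the appendices.

### 1.1 Causal model

There are finite sets $\mathcal S$ of states and $\mathcal T$ of periods. Group $d=1$ is eligible and group $d=0$ is not. The policy is absent in the cells $(s,t)\in E\subset\mathcal S\times\mathcal T$ and present in the others. Outcomes take values in $[0,1]$.

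Let $\mathbb H$ be the group of increasing homeomorphisms of $[0,1]$. Let $\mathbb D^r\subset\mathbb H$ consist of the maps that are $C^r$ on the closed interval with positive derivative. We write $fg$ for $f\circ g$ and $\|\cdot\|$ for the supremum norm.

**A1 (Model assumption).** In cell $(s,d,t)$, $Y^0=a_{dt}(b_{st}(U))$ for a latent variable $U\in[0,1]$.

**A2 (Strict monotonicity).** All $a_{dt}$ and $b_{st}$ belong to $\mathbb H$.

**A3 (Time invariance).** In cell $(s,d,t)$, the quantile function of $U$ is a map $c_{sd}\in\mathbb H$ that does not depend on $t$.

**A4 (Consistency).** The observed outcome is the treated outcome $Y^1$ if $d=1$ and $(s,t)\notin E$. Otherwise it is $Y^0$.

Thus local conditions $b_{st}$ act first, and a group-specific schedule or measurement scale $a_{dt}$ acts second. We assume A1–A4 throughout and leave $Y^1$ unrestricted.

Let $P_{st}$ and $Q_{st}$ be the quantile functions of $Y^0$ in the ineligible and the eligible group. Then $P_{st}=a_{0t}b_{st}c_{s0}$ and $Q_{st}=a_{1t}b_{st}c_{s1}$, so
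$$Q_{st}=\phi_tP_{st}\phi_s^{-1},\qquad \phi_t=a_{1t}a_{0t}^{-1},\qquad \phi_s=c_{s1}^{-1}c_{s0}.\tag{4}$$
We observe every $P_{st}$, and we observe $Q_{st}$ for $(s,t)\in E$. Fix a treated cell $(s^*,t^*)\notin E$, and write $P_*$ and $Q_*$ for its two quantile functions. The estimands are $Q_*$ and the average effect on the treated,
$$\tau=\mathbb E[Y\mid s^*,1,t^*]-\int_0^1Q_*.$$

## 2 Identification

View $E$ as a bipartite graph on the states and periods. For a walk $w$, let $P_w$ be the composition, in the order travelled, of $P_{st}$ for each step $s\to t$ and $P_{st}^{-1}$ for each step $t\to s$. Define $Q_w$ likewise. By (4), $Q_w=\phi_vP_w\phi_u^{-1}$ for every walk from $u$ to $v$.

When $w$ is closed, we call $P_w$ a *contrast*. A contrast of length four composes the trend of one state with the inverse trend of another, so it is a non-linear difference-in-differences. The contrasts at a vertex $v$ form a group $H_v$.

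Let $k_v$ be the number of independent cycles in the component of $v$, that is, its edges minus its vertices plus one. Given a spanning tree, $H_v$ is generated by $k_v$ contrasts, one for each edge outside the tree. Finally, let
$$Z_v=\{z\in\mathbb H: zf=fz\text{ for all }f\in H_v\}.$$

**Proposition 2.1.**

(i) *Suppose $w$ is a walk from $s^*$ to $t^*$. Put $\phi=\phi_{t^*}$ and $f_*=P_*P_w^{-1}$. Then*
$$Q_*=\phi f_*\phi^{-1}Q_w,\tag{5}$$
*and the sharp identified set for $Q_*$ is $\{\phi zf_*z^{-1}\phi^{-1}Q_w:z\in Z_{t^*}\}$.*

(ii) *If there is no such walk, the sharp identified set is $\{\phi_{t^*}zP_*\tilde z^{-1}\phi_{s^*}^{-1}:z\in Z_{t^*},\ \tilde z\in Z_{s^*}\}$.*

In (5), $Q_w$ is a CiC prediction built from eligible units. The map $f_*$ is the error that the same prediction makes among ineligible units, and $\phi$ translates this error to the eligible scale. Whether $Q_*$ is identified depends on the ineligible group alone.

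### 2.1 Two states and two periods

In the design of Akbari and Kiyavash, $E$ is a tree.

**Proposition 2.2.** *Suppose $s^*$ and $t^*$ are connected and $k_{t^*}=0$. Let $m_0=\int_0^1Q_w$. The closure of the identified set for $\int_0^1Q_*$ is:*

- *$\{m_0\}$ if $f_*=\mathrm{Id}$;*
- *$[m_0,1]$ if $f_*\ge \mathrm{Id}$ and $f_*\ne\mathrm{Id}$;*
- *$[0,m_0]$ if $f_*\le \mathrm{Id}$ and $f_*\ne\mathrm{Id}$;*
- *$[0,1]$ otherwise.*

**Remark.** The triple changes prediction of $T_{s^*,1}$ from a control state $s$ is $\phi_{t_1}T_{s,0}\phi_{t_0}^{-1}T_{s,0}^{-1}T_{s^*,0}$. The truth is $\phi_{t_1}T_{s^*,0}\phi_{t_0}^{-1}$. They agree exactly when $\phi_{t_0}$ commutes with $T_{s,0}^{-1}T_{s^*,0}$.

### 2.2 Relaxing equal drifts

We replace (2) by a condition on observed distributions.

**A5 (Expansion at $v$).** All $P_{st}$ belong to $\mathbb D^1$, and for every $x\in[0,1]$ some $f\in H_v$ has $f'(x)>1$.

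The contrast may depend on $x$, and its walk may be long.

**Theorem 2.3.** *Under A5 at $v$, $\phi_v$ is the only $\psi\in\mathbb H$ with $Q_w\psi=\psi P_w$ for all closed walks $w$ at $v$. If A5 holds at $s^*$ and at $t^*$, then $Q_*=\phi_{t^*}P_*\phi_{s^*}^{-1}$ is point identified.*

The next theorem determines which designs identify the model.

**Theorem 2.4.** *Fix $E$, $(s^*,t^*)$ and $r\in\{1,2,\dots,\infty\}$. There is an open and dense subset of $(\mathbb D^r)^{\mathcal S\times\mathcal T}$ such that, whenever $(P_{st})$ belongs to it:*

(i) *A5 holds at every vertex with $k_v\ge2$;*

(ii) *$Q_*$ is point identified if and only if $k_{s^*}\ge2$ and $k_{t^*}\ge2$.*

**Remark.** With a single treated cell and at least two states and two periods, $k_v=(|\mathcal S|-1)(|\mathcal T|-1)-1$. The smallest identifying designs therefore have four states and two periods, three of each, or two states and four periods. The criterion differs from that of the additive model (1), which identifies $\tau$ exactly when $s^*$ and $t^*$ are connected. For (3), connectedness is neither sufficient nor necessary.

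For analytic distributions, genericity can be replaced by an explicit condition.

**Theorem 2.5.** *Suppose all $P_{st}$ are real-analytic on $[0,1]$ with positive derivative.*

(i) *$Z_v=\{\mathrm{Id}\}$ if and only if $H_v$ is non-abelian.*

(ii) *$Q_*$ is point identified if $H_{s^*}$ and $H_{t^*}$ are non-abelian. Otherwise it is not, except possibly when $s^*$ and $t^*$ are connected and $f_*$ and $H_{t^*}$ generate an abelian group.*

(iii) *A5 holds at $v$ if $H_v$ is non-abelian and, at each common fixed point of $H_v$ (including $0$ and $1$), some contrast has derivative different from one.*

The exception in (ii) contains the models in which all shocks are additive on some scale. As an example of (iii), take three control states with ineligible trends $y$, $y/(2-y)$ and $(y+y^2)/2$. No two of these trends cross in $(0,1)$.

## 3 Inference

From now on, a walk $w$ connects $s^*$ to $t^*$. Fix closed walks $w_1,\dots,w_k$ at $t^*$ whose contrasts $g_i=P_{w_i}$ generate $H_{t^*}$. Put $G_i=Q_{w_i}=\phi g_i\phi^{-1}$.

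**A6 (Sampling).** We have $n$ independent draws of $Y$ from each cell $(s,d,t)$, independently across cells.

### 3.1 A rate that is uniform in the size of the shocks

State shocks are often small. The contrasts are then close to the identity, and at the identity $\phi$ is not identified at all. We therefore track their size by a parameter $\sigma\in(0,1]$. Let
$$\mathcal K_L=\{f\in\mathbb D^1:\log f'\text{ is }L\text{-Lipschitz}\}.$$

**A7 (Regularity with constants $L,M,\sigma$).**

(a) All $P_{st}$, all $Q_{st}$ with $(s,t)\in E$, and $\phi$ belong to $\mathcal K_L$.

(b) The maps $g_1,\dots,g_k$ and $f_*$ belong to $\mathcal K_{L\sigma}$.

(c) For every $x\in[0,1]$, some composition $f$ of at most $M/\sigma$ maps $g_i^{\pm1}$ has $f'(x)\ge2$.

Every model with components in $\mathbb D^2$ that satisfies A5 at $t^*$ satisfies A7 with $\sigma=1$ and some $L,M$. This follows from the chain rule and compactness. For small shocks, (c) amounts mainly to the shocks not all having the same shape.

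**Proposition 3.1.** *Suppose $g_i\in\mathbb D^2$ depends on $\sigma$, and $(g_i-\mathrm{Id})/\sigma\to X_i$ in $C^2$ as $\sigma\to0$. Suppose the $X_i$ are not all multiples of one function, they have no common zero in $(0,1)$, and at each endpoint some $X_i'$ is non-zero. Then A7(c) holds with one constant $M$ for all sufficiently small $\sigma$.*

A hat on $P_w$, $Q_w$, $g_i$, $G_i$ or $f_*$ means that each quantile function and each inverse in it is replaced by the empirical quantile or distribution function. Let $\hat\phi$ minimize
$$\max_i\|\hat G_i\psi-\psi\hat g_i\|\quad\text{over }\psi\in\mathcal K_L$$
to within $1/n$. It can be chosen measurably from a countable dense subset. With $\bar Y_*$ the sample mean of the treated cell, set
$$\hat Q_*=\hat\phi\hat f_*\hat\phi^{-1}\hat Q_w,\qquad\hat\tau=\bar Y_*-\int_0^1\hat Q_*.$$
The estimator uses $L$, but not $M$, $\sigma$ or the compositions in A7(c).

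**Theorem 3.2.** *Under A6 and A7,*
$$\mathbb E(\hat\tau-\tau)^2\le C/n\quad\text{for all }n,$$
*where $C$ depends only on the design, the chosen walks, $L$ and $M$. In particular, it does not depend on $\sigma$.*

*Suppose instead that the law of $Y^0$ in each cell is only within Kolmogorov distance $\delta$ of its law in a model satisfying A1–A3 and A7. Then the bound is $C(1/n+\delta^2)$.*

Our bound on the error of $\hat\phi$ is only of order $1/(\sigma\sqrt n)$. The sensitivity of $\tau$ to $\phi$ is of order $\sigma$, and the two factors cancel. The second part of the theorem covers small violations of time invariance, of the kind considered by Akbari and Kiyavash.

### 3.2 Asymptotic normality

We refine $\hat\phi$ by a fixed-point iteration. For a closed walk $u$ at $t^*$, let $\hat P_u'$ be a difference quotient of $\hat P_u$ with step $n^{-1/4}$. Fix an enumeration of the finite families of such walks. Select the first family $u_1,\dots,u_J$ with
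$$\max_j\hat P'_{u_j}(x)\ge2+n^{-1/8}\quad\text{for all }x.$$
If none of the first $n$ families qualifies, keep $\hat\phi$.

Write $f_j=P_{u_j}$ and $R_j=Q_{u_j}^{-1}$, so that $\phi=R_j\phi f_j$ for every $j$. Let $\hat\chi_j(x)$ be proportional to $(\hat P'_{u_j}(x)-3/2)_+$, with sum one. Starting from $\psi_0=\hat\phi$, iterate
$$\psi_{l+1}(x)=\sum_j\hat\chi_j(x)\,\hat R_j\big(\psi_l(\hat f_j(x))\big),\tag{6}$$
and put $\tilde\phi=\psi_n$. The same procedure with the two groups exchanged, started from $\hat\phi^{-1}$, gives an estimator $\tilde\theta$ of $\phi^{-1}$. Set
$$\tilde Q_*=\tilde\phi\hat f_*\tilde\theta\hat Q_w,\qquad\tilde\tau=\bar Y_*-\int_0^1\tilde Q_*.$$

**Theorem 3.3.** *Fix a model satisfying A6 and A7. Then $\sqrt n(\tilde Q_*-Q_*)$ converges weakly, in the supremum norm on $[0,1]$, to a centred Gaussian process with continuous paths. Also, $\sqrt n(\tilde\tau-\tau)$ converges to a centred normal law. The nonparametric bootstrap within cells consistently estimates both limits.*

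Unlike Theorem 3.2, this statement is for a fixed model.

## 4 Concluding Remarks

Within model (3), the equal-drift assumption can generically be traded for a slightly larger design, with no loss in the rate of estimation.

The order of composition in (3) remains an assumption. Smoothness up to the boundary restricts the tails, and tail conditions already matter for ordinary CiC (Chhor et al., 2026). Our risk bound is uniform in the size of the shocks, but we do not show that it is uniform as their shapes become proportional. We also leave open semiparametric efficiency and the efficient computation of $\hat\phi$.

# Appendices

## A Preliminary Lemmas

**Lemma A.1.** *Let $H\subset\mathbb D^1$ be a group such that every $x\in[0,1]$ has some $f\in H$ with $f'(x)>1$. Then the only $z\in\mathbb H$ commuting with $H$ is the identity.*

*Proof.* By compactness there are $\lambda>1$ and $\eta>0$ such that every interval of length at most $\eta$ is stretched by a factor at least $\lambda$ by some element of $H$. Hence every non-degenerate interval has an image under $H$ of length greater than $\eta$.

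Suppose $z\neq\mathrm{Id}$ commutes with $H$. The set $O=\{x:z(x)\ne x\}$ is open, non-empty and $H$-invariant. Fix an integer $m>2/\eta$, and let $\mathcal I$ be the family of intervals $[i/m,(i+1)/m]$ contained in $O$. Every non-degenerate interval in $O$ has an image that contains a member of $\mathcal I$.

Write $I\to I'$ if $f(I)\supset I'$ for some $f\in H$. This is a preorder on the finite non-empty set $\mathcal I$. So there is $I\in\mathcal I$ such that $I\to I'$ implies $I'\to I$. Choose disjoint non-degenerate compact intervals $K_1,K_2\subset I$. Each has an image containing some $I'\in\mathcal I$, and then $I'\to I$. Thus there are $f_1,f_2\in H$ with $f_i(K_i)\supset I$.

Let $(\alpha,\beta)$ be the component of $O$ containing $I$. Replacing $z$ by $z^{-1}$ if necessary, the intervals $z^n(I)$ converge to $\alpha$. Commutation gives
$$f_i(z^nK_i)\supset z^nI\supset z^nK_i.$$
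So $f_i$ has a fixed point in every $z^nK_i$. These fixed points accumulate at $\alpha$, whence $f_i(\alpha)=\alpha$ and $f_i'(\alpha)=1$. For large $n$ we therefore have $f_i'<2$ on $z^nI$, and so $|z^nK_i|>|z^nI|/2$ for $i=1,2$. This contradicts disjointness. ∎

Say that $f\in\mathbb D^1$ has *order* $p\in\{1,2,\dots\}$ at a fixed point $\alpha$ if, for some $c\ne0$ and as $x\downarrow\alpha$,
$$f(x)-x\sim c(x-\alpha)^p,\qquad f'(x)-1\sim pc(x-\alpha)^{p-1}.$$
The inverse of $f$ has the same order.

**Lemma A.2.** *Let $H\subset\mathbb D^1$ be a group, and let $\alpha<\beta$ be consecutive common fixed points of $H$. Suppose $f,h\in H$ have orders $p<q$ at $\alpha$. Then:*

(i) *$\sup_{g\in H}g'(x)=\infty$ for every $x\in(\alpha,\beta)$;*

(ii) *every $z\in\mathbb H$ that commutes with $H$ and fixes $\alpha$ is the identity on $[\alpha,\beta]$.*

*Proof.* Translate so that $\alpha=0$. The infimum of an orbit is a common fixed point, so every orbit in $(0,\beta)$ accumulates at $0$. It therefore suffices to prove both claims near $0$.

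Passing to inverses if necessary, assume $f(x)<x$ and $h(x)<x$ on some interval $(0,\eta]$. As $x\downarrow0$, the ratio $\log f'(x)/\log(f(x)/x)$ tends to $p$, and the same ratio for $h$ tends to $q$. Fix $p<p'<q'<q$. After shrinking $\eta$, the chain rule gives, for all $n\ge0$ and $x\in(0,\eta]$,
$$(f^n)'(x)\ge\Big(\frac{f^n(x)}x\Big)^{p'},\qquad(h^n)'(x)\le\Big(\frac{h^n(x)}x\Big)^{q'}.\tag{7}$$

(i) Let $x\in(0,\eta]$ and $y=f^n(x)$. Write $y=h^m(x')$ with $m\ge0$ and $x'\in(h(\eta),\eta]$. By (7),
$$(h^{-m}f^n)'(x)\ge(y/x)^{p'}(x'/y)^{q'}.$$
This tends to infinity with $n$, because $y\to0$.

(ii) Choose $x_0>0$ with $x_0,z(x_0)\le\eta$. There is $N$ such that
$$h^N\big(\max(x,z(x))\big)\le\min(x,z(x))$$
on the compact interval $[h(x_0),x_0]$. Since $z$ commutes with $h$, this holds on all of $(0,x_0]$.

Suppose $z(x)\ne x$ for some $x\le x_0$. Let $[u_n,v_n]$ be the interval with endpoints $f^n(x)$ and $z(f^n(x))=f^n(z(x))$. Then $v_n\to0$, and
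$$v_n-u_n\le v_n-h^N(v_n)\le Cv_n^q.$$
In particular $u_n/v_n\to1$. But (7) and the mean value theorem give $v_n-u_n\ge(v_0-u_0)(u_n/v_0)^{p'}$. This is impossible, since $p'<q$. ∎

We will use three facts about $\mathcal K_L$.

1. A member has derivative one somewhere, so its derivative lies in $[e^{-L},e^L]$. The set $\mathcal K_L$ is compact in $C^1$.
2. A composition of boundedly many members and their inverses lies in some $\mathcal K_{L'}$.
3. A composition $f$ of at most $M/\sigma$ members of $\mathcal K_{L\sigma}$ and their inverses lies in $\mathcal K_{L'}$, with $L'$ independent of $\sigma$.

For the third, every partial composition has derivative at most $e^{LM}$. Hence $\log f'$ is a sum of at most $M/\sigma$ functions, each $Le^{L+LM}\sigma$-Lipschitz.

**Lemma A.3.** *For each $L>0$ there is $C$ with the following property. Let $\mathcal F\subset\mathcal K_L$ be such that every $x\in[0,1]$ has some $f\in\mathcal F$ with $f'(x)\ge2$. Then every $z\in\mathcal K_L$ satisfies*
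$$\|z-\mathrm{Id}\|\le C\sup_{f\in\mathcal F}\|fz-zf\|.$$

*Proof.* Fix an integer $m$ with $2e^{-L/m}\ge3/2$. For $j=0,\dots,m$, choose $f_j\in\mathcal F$ with $f_j'(j/m)\ge2$. On each interval of length at most $1/m$, some $f_j'$ is at least $3/2$. Put $r=\|z-\mathrm{Id}\|$ and $\rho=\max_j\|f_jz-zf_j\|$.

Suppose $r\le1/m$. Take $x$ with $|z(x)-x|=r$, and take $j$ with $f_j'\ge3/2$ between $x$ and $z(x)$. Then
$$\tfrac32r\le|f_jz(x)-f_j(x)|\le\rho+|zf_j(x)-f_j(x)|\le\rho+r,$$
so $r\le2\rho$.

The tuples $(f_0,\dots,f_m,z)\in\mathcal K_L^{m+2}$ with all $f_j'(j/m)\ge2$ and $r\ge1/m$ form a compact set. On it $\rho$ is continuous, and positive by Lemma A.1. So $\rho$ is bounded below there by a constant depending only on $L$. Since $r\le1$, the claim follows. ∎

**Lemma A.4.** *For each $L$ there is $C$ such that, for all $\sigma\in(0,1]$, $f\in\mathcal K_{L\sigma}$ and $\psi_0,\psi_1,R\in\mathcal K_L$,*
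$$\Big|\int_0^1\psi_1f\psi_1^{-1}R-\int_0^1\psi_0f\psi_0^{-1}R\Big|\le C\sigma\|\psi_1-\psi_0\|.$$

*Proof.* Put $V_i=R^{-1}\psi_i$ and $v=\psi_1-\psi_0$. Substituting $u=V_i(x)$ gives
$$\int_0^1(\psi_if\psi_i^{-1}R-R)\,du=\int_0^1(\psi_if-\psi_i)\,dV_i.$$
The difference to be bounded is therefore
$$\int(v\circ f-v)\,dV_1+\int(\psi_0f-\psi_0)\,d(V_1-V_0).$$
Change variables in the first term and integrate by parts in the second. The result is
$$\int v\cdot(V_1f^{-1}-V_1)'\,dx-\int(V_1-V_0)\cdot(\psi_0f-\psi_0)'\,dx.$$
The maps $f^{\pm1}$ are within $C\sigma$ of the identity in $C^1$, and $V_1'$ and $\psi_0'$ are bounded and Lipschitz. So both derivatives in the last display are at most $C\sigma$ in absolute value. Finally, $\|V_1-V_0\|\le e^L\|v\|$. ∎

## B Omitted Proofs

### Proof of Proposition 2.1

Every model that reproduces the data yields maps $\psi_v\in\mathbb H$ with $Q_{st}=\psi_tP_{st}\psi_s^{-1}$ on $E$. Conversely, every such family comes from a model: take $a_{0t}=c_{s0}=\mathrm{Id}$, $b_{st}=P_{st}$, $a_{1t}=\psi_t$ and $c_{s1}=\psi_s^{-1}$.

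Write $\psi_v=\phi_vz_v$. The equations become $z_tP_{st}=P_{st}z_s$ on $E$. Equivalently, $z_v=P_wz_uP_w^{-1}$ for every walk $w$ from $u$ to $v$. Thus, at one chosen vertex $u$ of each component, $z_u$ can be any element of $Z_u$, and it determines the other maps on that component.

The implied counterfactual is $\phi_{t^*}z_{t^*}P_*z_{s^*}^{-1}\phi_{s^*}^{-1}$, which proves (ii). For (i), substitute $z_{s^*}=P_w^{-1}z_{t^*}P_w$ and $P_w\phi_{s^*}^{-1}=\phi^{-1}Q_w$. ∎

### Proof of Proposition 2.2

Here $Z_{t^*}=\mathbb H$, so the identified set consists of the means of $zf_*z^{-1}Q_w$ for $z\in\mathbb H$. It is an interval, because $\mathbb H$ is convex and the mean is continuous in $z$. Conjugation preserves the inequalities $f_*\ge\mathrm{Id}$ and $f_*\le\mathrm{Id}$.

Suppose $f_*(x_0)>x_0$ for some $x_0$. If $z(x_0)=\epsilon$ and $z(f_*(x_0))=1-\epsilon$, then $zf_*z^{-1}\ge1-\epsilon$ on $[\epsilon,1]$. So the mean can approach $1$.

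If instead $z(f_*^{\,i}(x_0))=(i+1)/m$ for $0\le i\le m-2$, monotonicity gives $\|zf_*z^{-1}-\mathrm{Id}\|\le2/m$. So the mean can approach $m_0$. The case $f_*(x_0)<x_0$ is symmetric. ∎

### Proof of Theorem 2.3

A map $\psi$ solves the equations exactly when $\phi_v^{-1}\psi\in Z_v$. Apply Lemma A.1 and Proposition 2.1. ∎

### Proof of Theorem 2.4

Fix a vertex $v$ and a spanning tree of its component. For each edge of the component outside the tree, replace $P_{st}$ by the corresponding generator $g_i$ of $H_v$. If $v=t^*$ is connected to $s^*$, also replace $P_*$ by $f_*$. This change of coordinates is a homeomorphism, because $\mathbb D^r$ is a topological group. The $g_i$ and $f_*$ can therefore be perturbed independently.

(i) By compactness, A5 is witnessed by finitely many walks, so it is an open condition. For density, let $k_v\ge2$. We make four arbitrarily small perturbations.

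1. Replace $g_1$ and $g_2$ by polynomials, by approximating their derivatives, integrating and normalizing.
2. Add a multiple of $x(1-x)$ to $g_1$, so that $g_1'(0)\ne1$ and $g_1'(1)\neq1$.
3. Write $g_i(x)=\lambda_ix+\mu_ix^2+\cdots$. The coefficient of $x^2$ in $g_1g_2-g_2g_1$ is
$$\mu_2\lambda_1(1-\lambda_1)-\mu_1\lambda_2(1-\lambda_2).$$
Add a multiple of $x^2(1-x)$ to $g_2$ to make it non-zero.
4. Perturb $g_2$ smoothly, away from the endpoints, so that it fixes none of the finitely many interior fixed points of $g_1$.

Now $g_1$ has order $1$ at $0$, the commutator $g_1g_2g_1^{-1}g_2^{-1}$ has order $2$ there, and there is no common fixed point in $(0,1)$. Lemma A.2(i) gives expansion on $(0,1)$. At each endpoint, one of $g_1^{\pm1}$ expands. Intersecting over the finitely many vertices proves (i).

(ii) Sufficiency follows from (i) and Theorem 2.3. For necessity, let $k_v\le1$ for some $v\in\{s^*,t^*\}$. Then $H_v$ is cyclic. So $Z_v$ is non-trivial: it contains $H_v$, and it equals $\mathbb H$ if $H_v$ is trivial. If $s^*$ and $t^*$ are not connected, Proposition 2.1(ii) shows that $Q_*$ is not identified.

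Suppose they are connected. If $k_{t^*}=0$, identification fails whenever $f_*\ne\mathrm{Id}$, by Proposition 2.2. If $k_{t^*}=1$, take $z=g_1$ in Proposition 2.1(i). Identification then fails whenever $g_1$ and $f_*$ do not commute. Both conditions are open and dense, the second by steps 1–3. ∎

### Proof of Theorem 2.5

(i) If $H_v$ is abelian, then $Z_v$ is non-trivial as in the previous proof.

Suppose $g_1,g_2\in H_v$ do not commute. By analyticity, $H_v$ has finitely many common fixed points. Any $z\in Z_v$ permutes them in an order-preserving way, and so fixes each of them.

Let $\alpha<1$ be one of these points. Every non-identity element of $H_v$ has finite order at $\alpha$. If $g_1$ and $g_2$ have the same order $p$, their commutator has order greater than $p$. Indeed, derivatives at $\alpha$ multiply under composition when $p=1$, and the coefficients of $(x-\alpha)^p$ add when $p\ge2$. So $H_v$ always contains two elements of different orders at $\alpha$. Lemma A.2(ii), applied between each pair of consecutive common fixed points, gives $z=\mathrm{Id}$.

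(ii) The first claim follows from (i) and Proposition 2.1. Suppose one of the two groups is abelian. In the disconnected case, $Q_*$ is not identified, by (i) and Proposition 2.1(ii). In the connected case the two groups are conjugate, so $H_{t^*}\subset Z_{t^*}$. Identification then requires $f_*$ to commute with $H_{t^*}$.

(iii) Lemma A.2(i) covers the points that are not common fixed points. At the others, use the given contrast or its inverse. ∎

### Proof of Proposition 3.1

Let $\Gamma$ be the group generated by the flows of the vector fields $X_i$. Its orbits in $(0,1)$ are open, so it acts transitively there. We claim that some element of $\Gamma$ has an interior fixed point with derivative different from one.

If not, $u(f(1/2))=f'(1/2)$ defines a positive function $u$ on $(0,1)$, and $u(f(x))=f'(x)u(x)$ for all $f\in\Gamma$. The function $X_i$ satisfies the same identity along its own flow. So $X_i/u$ is constant on each component of $\{X_i\ne0\}$. These sets cover $(0,1)$, so $u$ is continuous. Each $X_i/u$ is then continuous, and locally constant where it is non-zero, hence constant. This contradicts non-proportionality.

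By conjugation, every interior point is fixed by an element of $\Gamma$ with derivative different from one. The same is true at the endpoints, by hypothesis. Taking powers and using compactness, we find a finite set $\mathcal F\subset\Gamma$ with $\max_{f\in\mathcal F}f'\ge3$ everywhere.

Uniformly in $(x,y)$,
$$\big(g_i^{\pm1}(x),\ y+\log(g_i^{\pm1})'(x)\big)=(x,y)\pm\sigma\big(X_i(x),X_i'(x)\big)+o(\sigma).$$
This is a consistent Euler scheme for a Lipschitz vector field. Hence $\lfloor\theta/\sigma\rfloor$ iterates of $g_i^{\pm1}$ converge in $C^1$ to the flow of $X_i$ at time $\pm\theta$. Each member of $\mathcal F$ is therefore a $C^1$ limit of compositions of $O(1/\sigma)$ generators. ∎

### Proof of Theorem 3.2

Constants $C$ depend only on the design, the walks, $L$ and $M$. Let $\epsilon$ be $1/n$ plus the largest Kolmogorov distance between the empirical law of an untreated cell and its law in the model. The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\|\hat F-F\|>x)\le2e^{-2nx^2}$ gives
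$$\mathbb E\epsilon^2\le C(1/n+\delta^2).$$

The model's observed quantile functions and their inverses are $e^L$-Lipschitz. So $\hat g_i$, $\hat G_i$, $\hat f_*$ and $\hat Q_w$ are within $C\epsilon$ of their targets. On $\mathcal K_L$, the criterion is therefore within $C\epsilon$ of $\max_i\|G_i\psi-\psi g_i\|$, which vanishes at $\phi$.

It follows that $z=\phi^{-1}\hat\phi$ satisfies $\|g_iz-zg_i\|\le C\epsilon$. The same bound holds with $g_i^{-1}$ in place of $g_i$. Let $f=h_l\cdots h_1$ be a composition from A7(c). Moving $z$ past one factor at a time,
$$\|fz-zf\|\le\sum_{j=1}^l\mathrm{Lip}(h_l\cdots h_{j+1})\,\|h_jz-zh_j\|\le C\epsilon/\sigma.$$
All these $f$, and $z$, lie in one class $\mathcal K_{L'}$ that does not depend on $\sigma$. Lemma A.3 yields
$$\|\hat\phi-\phi\|\le C\epsilon/\sigma.\tag{8}$$

Next, $\|\hat Q_*-\hat\phi f_*\hat\phi^{-1}Q_w\|\le C\epsilon$. By (5), (8) and Lemma A.4 with $R=Q_w$,
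$$\Big|\int\hat Q_*-\int Q_*\Big|\le C\epsilon+C\sigma\cdot\epsilon/\sigma\le C\epsilon.$$
The true counterfactual mean is within $\delta$ of the model's, and $\bar Y_*$ has variance at most $1/n$. ∎

### Proof of Theorem 3.3

We first argue deterministically. Consider any sequence of inputs for which $\sqrt n(\hat F-F)$ converges uniformly, in each untreated cell, to a continuous function vanishing at $0$ and $1$.

*Step 1: the building blocks.* If $F$ has a continuous positive density on $[0,1]$, the quantile map is Hadamard differentiable at $F$ into the supremum norm, tangentially to such functions (van der Vaart, 1998, Lemma 21.4). Also, suppose $\sqrt n(\hat f-f)\to A$ and $\sqrt n(\hat g-g)\to B$ uniformly, with $A$ continuous and $f\in C^1$. Then, uniformly,
$$\sqrt n(\hat f\hat g-fg)\to A\circ g+(f'\circ g)\cdot B.\tag{9}$$
So the empirical map of each fixed walk has a continuous first-order limit, which depends linearly and continuously on the input limits.

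*Step 2: the selected walks.* Each contrast has a Lipschitz derivative, so its difference quotient has uniform error $O(n^{-1/4})$. By A7(c), the chain rule and compactness, some finite family has $\min_x\max_jf_j'(x)>2$. For large $n$ the procedure selects the first such family. The weights converge uniformly to continuous weights $\chi_j$ proportional to $(f_j'-3/2)_+$.

*Step 3: the iteration.* Let $A_j$ and $B_j$ be the limits of $\sqrt n(\hat f_j-f_j)$ and $\sqrt n(\hat R_j-R_j)$. Differentiating $\phi=R_j\phi f_j$ gives
$$\kappa_j(x):=R_j'\big(\phi(f_j(x))\big)=\frac{\phi'(x)}{\phi'(f_j(x))\,f_j'(x)}.$$
Define
$$\mathcal LD=\sum_j\chi_j\,\kappa_j\cdot(D\circ f_j),\qquad \xi=\sum_j\chi_j\cdot\Big(B_j\circ\phi\circ f_j+\frac{\phi'}{f_j'}\cdot A_j\Big).$$
In the norm $\|D\|_\phi=\|D/\phi'\|$, the operator $\mathcal L$ has norm at most $2/3$. So $\Delta=\sum_{l\ge0}\mathcal L^l\xi$ is continuous and satisfies $\Delta=\mathcal L\Delta+\xi$.

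Put $D_l=\sqrt n(\psi_l-\phi)$. By (8), $\|D_0\|$ is bounded in $n$. Expanding (6) gives
$$D_{l+1}(x)=\xi(x)+\sum_j\chi_j(x)\,\kappa_j(x)\,D_l(\hat f_j(x))+o(1).$$
The remainder is uniform over $x$ and over functions $D_l$ in any fixed bounded set. Since $\Delta$ and $\phi'$ are uniformly continuous,
$$\|D_{l+1}-\Delta\|_\phi\le\tfrac23\|D_l-\Delta\|_\phi+o(1).$$
For large $n$, this recursion keeps all $D_l$ in one bounded set, so it applies at every step. Hence $\sqrt n(\tilde\phi-\phi)\to\Delta$ uniformly.

The eligible contrasts are $C^1$-conjugate to the ineligible ones, so they also have unbounded derivatives at each point. The same argument therefore applies to $\tilde\theta$. By (5) and (9), $\sqrt n(\tilde Q_*-Q_*)$ converges uniformly to a continuous function that depends linearly and continuously on the input limits.

*Step 4: weak convergence.* By Donsker's theorem, the empirical processes converge to independent time-changed Brownian bridges. Steps 1–3 apply along every subsequence, so the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) gives the Gaussian limit of $\tilde Q_*$. Integration, together with the central limit theorem for the independent mean $\bar Y_*$, gives the limit of $\tilde\tau$.

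For the bootstrap, take the sample and two conditionally independent resamples. Centred at the true distributions, their empirical processes converge jointly to $(\mathbb G,\mathbb G+\mathbb G',\mathbb G+\mathbb G'')$, with $\mathbb G,\mathbb G',\mathbb G''$ independent and identically distributed. Apply Steps 1–3 to each and use linearity. The normalized estimation error and the two normalized bootstrap errors then converge jointly to three independent copies of the limit. This joint convergence is equivalent to bootstrap consistency (Bücher and Kojadinovic, 2019). ∎
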